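# Smoothing Without Dependence on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When hypotheses are nested along a directed acyclic graph, the evidence at a node can be pooled with the evidence at its descendants. Nodes that share a descendant then share noise. We ask how much can be pooled if each null node must stay independent of the nodes that lie neither above nor below it. For Gaussian statistics we determine the attainable signal strengths exactly, on every graph and over all smoothing rules. They form a polytope with one constraint per antichain, and are attained by splitting each statistic and routing the pieces up the graph. The worst-case cost is a factor equal to the largest number of mutually incomparable ancestors of a node. In return, the false discovery rate can be controlled with arbitrary smoothing functions of ancestors and descendants, and the false exceedance rate with similar thresholds. If only $r$-wise independence is required, with $r\ge2$, the cost is unchanged for weak signals but is at most $r$ for strong signals. An error-correcting code attains this smaller cost.

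## 1 Introduction

We study hypotheses arranged on a directed acyclic graph, where a node can be nonnull only if all its ancestors are. Loper, Lei, Fithian and Tansey (2022) observed that every descendant of a null node is then null, so the node's $p$-value can be combined with theirs. They call this smoothing, and show that it can greatly increase power.

Their motivating example is a genetic interaction screen. Single genes are the roots, pairs of genes lie below them, and triples are the leaves. One chance result at a triple improves the smoothed $p$-values of three pairs and three genes together. Errors therefore arrive in clusters, and guarantees that rely on independence are lost. Loper et al. recover false discovery rate control for two classes of smoothing functions by proving a positive dependence property.

We ask whether the dependence can be removed instead, and at what price. For procedures that work down the graph, dependence between a node and its own ancestors turns out to be harmless. What matters is dependence between *incomparable* nodes, where neither is an ancestor of the other. We call a smoothing *separated* if it avoids this.

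Our main result is that separated smoothing obeys a conservation law and no other constraint. A set of incomparable nodes cannot together carry more squared signal than is present at and below them. Every allocation that respects this law can be realized (Theorem 3). The worst-case cost in sample size is a factor of one on trees and three on the genetic interaction graph.

Separation gives two guarantees. DAGGER (Ramdas et al., 2019) controls the false discovery rate for every smoothing function, including those that use ancestors (Theorem 2). A small change to its thresholds controls the false exceedance rate (Theorem 1).

We also determine the cost of any prescribed pattern of independence when signals are strong (Theorem 4). Here splitting can be far from optimal. Any fixed number of nodes can each receive half the evidence of one shared descendant and remain pairwise independent.

## 2 Background

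Meijer and Goeman (2015) control the familywise error rate on general graphs. Lynch and Guo (2016) control the false discovery rate on trees, and DAGGER extends their approach to general graphs. The closest work to ours is Loper et al. (2022). They show that DAGGER remains valid after descendant smoothing by sums of log-concave scores or by order statistics, and leave ancestor smoothing for future work. Other authors handle dependence by changing the selection step, through conditional calibration (Fithian and Lei, 2022) or a known dependency graph (Nguyen and Fithian, 2025). We have not found earlier work on the power attainable under an independence constraint.

For exceedance control, Loper et al. augment a familywise procedure, following Genovese and Wasserman (2006). Lehmann and Romano (2005) allow positive dependence, at the cost of thresholds proportional to the permitted failure probability. Guo and Romano (2007) and Katsevich and Ramdas (2020) avoid that factor for independent null $p$-values, an assumption that smoothing breaks even on trees.

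Several of our tools are borrowed. Splitting a Gaussian statistic with added noise is known as data fission or thinning (Rasines and Young, 2023; Neufeld et al., 2024; Leiner et al., 2025). With one nonzero signal, our polytope is a chain polytope in the sense of Stanley (1986). The codes come from Joffe (1974) and from linear network coding (Koetter and Médard, 2003). Our error bounds combine the accounting of Ramdas et al. (2019), the leave-out moment calculations of Ferreira and Zwinderman (2006), and a counting argument in the style of Janson and Ruciński (2004).

## 3 Separating Nested Test Statistics

### 3.1 Separated $p$-values

Let $\mathcal G$ be a finite directed acyclic graph with nodes $\mathcal V$. Write $\mathcal C_v$ for $v$ together with its descendants, $\mathcal A_v$ for $v$ together with its ancestors, and $\mathcal C_B=\bigcup_{v\in B}\mathcal C_v$. A *chain* is a set of pairwise comparable nodes, and an *antichain* is a set of pairwise incomparable nodes.

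A *model* consists of a null set $\bar{\mathcal S}$, closed under taking descendants, and a law for $p\in(0,1)^{\mathcal V}$. The null $p$-values are independent, uniform, and independent of the nonnull ones. The law of the nonnull $p$-values is arbitrary.

A *smoothing* is any measurable rule that produces $\tilde p\in[0,1]^{\mathcal V}$ from $p$ and auxiliary randomness independent of $p$. We put $Z_v=\Phi^{-1}(1-p_v)$ and $Y_v=\Phi^{-1}(1-\tilde p_v)$.

**Definition 1.** A smoothing is *separated* if, in every model and for every null $v$,
$$
\mathrm{pr}(\tilde p_v\le t\mid \tilde p_u:\ u\text{ incomparable with }v)\le t,\qquad 0\le t\le1 .
$$

### 3.2 Smoothing via routing

A *routing* assigns to each node $c$ some chains $\Gamma_{c1},\dots,\Gamma_{cJ}\subset\mathcal A_c$, each containing $c$, and positive weights $\lambda_{cj}$ that sum to one. Draw independent standard normals $\xi_{cj}$ and split $Z_c$ into pieces
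$$
X_{cj}=\lambda_{cj}Z_c+\lambda_{cj}^{1/2}\xi_{cj}-\lambda_{cj}\sum_i\lambda_{ci}^{1/2}\xi_{ci}.
$$
If $Z_c\sim N(\mu_c,1)$, a covariance calculation shows that the pieces are independent, with $X_{cj}\sim N(\lambda_{cj}\mu_c,\lambda_{cj})$.

Piece $j$ is sent to every node of $\Gamma_{cj}$. Node $v$ thus receives a share $\pi_{vc}$ and, when that share is positive, a statistic $Z_{vc}$:
$$
\pi_{vc}=\sum_{j:\,v\in\Gamma_{cj}}\lambda_{cj},\qquad Z_{vc}=\pi_{vc}^{-1/2}\sum_{j:\,v\in\Gamma_{cj}}X_{cj}.
$$

Let $f_v$ be any real measurable function of these statistics and of the original $p$-values at the strict ancestors of $v$. Let $F_v$ be the distribution function of $f_v$ when the $Z_{vc}$ are independent standard normals and the ancestors' $p$-values are held fixed. We call $\tilde p_v=F_v(f_v)$ a *routed smoothing*.

**Lemma 1.** Every routed smoothing is separated.

All proofs are in the appendices. On a tree or forest, $\mathcal A_c$ is itself a chain, and we may take $Z_{vc}=Z_c$. There, every smoothing of Loper et al. that uses only ancestors and descendants is already separated.

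## 4 Testing with Separated Statistics

The depth of a node is the length of the longest path to it from a root. Given positive nondecreasing functions $\tau_v(s)$, the *top-down step-up rule* visits the depths in order. Suppose $s_0$ nodes have been rejected so far. The candidates are the nodes at the current depth whose parents have all been rejected. The rule finds the largest $i$ such that at least $i$ candidates satisfy $\tilde p_v\le\tau_v(s_0+i)$, and rejects those candidates. If there is no such $i\ge1$, it rejects none.

Let $\hat{\mathcal S}$ be the final rejection set, and $R_v$ the number of rejections at depths up to and including that of $v$. Define $W_v=1/\tau_v(R_v)$ if $v\in\hat{\mathcal S}$, and $W_v=0$ otherwise.

**Lemma 2.** If the smoothing is separated, then $E\prod_{v\in B}W_v\le1$ for every antichain $B$ of null nodes.

To define thresholds, consider a walk that starts at $c$ and moves to a uniformly chosen parent until it reaches a root. Let $K(c,v)$ be the probability that it visits $v$. With $L$ the number of leaves, put
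$$
m_v=\sum_cK(c,v),\qquad \ell_v=\sum_{c\text{ a leaf}}K(c,v).
$$
DAGGER at level $\alpha$ is the rule with $\tau_v(s)=\alpha(\ell_v/L)(m_v+s-1)/m_v$. We write $\mathrm{FDP}=|\hat{\mathcal S}\cap\bar{\mathcal S}|/\max(1,|\hat{\mathcal S}|)$.

### 4.1 Familywise error rate control

The procedure of Meijer and Goeman (2015) requires only marginally valid $p$-values. It therefore applies to every separated smoothing.

### 4.2 False exceedance rate control

Fix $\gamma,\alpha\in(0,1)$ and $\eta\in(0,1/3]$, and set
$$
q=(1-2\eta)\gamma,\qquad j=\lceil\eta^{-1}\log(2/\alpha)\rceil,\qquad \varepsilon=\eta\gamma/j .
$$
We use a familywise threshold while a node and its descendants could form a noticeable share of the discoveries. After that we use DAGGER's threshold at level $q$:
$$
\tau_v(s)=\frac{\ell_v}{L}\times
\begin{cases}\alpha/2,& s<|\mathcal C_v|/\varepsilon,\\ q\,(m_v+s-1)/m_v,& s\ge|\mathcal C_v|/\varepsilon.\end{cases}
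\tag{1}
$$

**Theorem 1.** For every graph and every separated smoothing, the rule with thresholds (1) satisfies $\mathrm{pr}(\mathrm{FDP}>\gamma)\le\alpha$.

The level $q$ can be arbitrarily close to $\gamma$ and does not depend on $\alpha$. Applying Markov's inequality to DAGGER would instead require level $\alpha\gamma$.

The gain over augmentation can be unbounded. Take $N$ disjoint copies of a fixed graph. Let half be null, and let the others carry a common Gaussian signal, with $Y_v\sim N(\theta,1)$ and $\theta>0$ at some root $v$. Suppose no smoothed $p$-value has an atom at zero.

While half the null leaves remain unrejected, all Meijer–Goeman thresholds are $O(1/N)$. That procedure and its augmentation therefore make $o_P(N)$ discoveries. Under (1), $\tau_v(\lceil\kappa N\rceil)\ge b\kappa$ for a constant $b>0$ and all large $N$. Since $\mathrm{pr}(\tilde p_v\le t)/t\to\infty$ as $t\to0$, the law of large numbers gives at least $\kappa N$ true discoveries with probability tending to one, for small fixed $\kappa$.

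Positive dependence cannot replace separation in Theorem 1. Let $k$ null roots share one leaf $c$, and use the Stouffer statistics $Y_v=(Z_v+Z_c)/\sqrt2$. For large $k$, the threshold at $s=\lceil k/2\rceil$ is at least $q/4$. If $Z_c$ exceeds a constant depending only on $q$, more than half the roots meet this threshold with probability tending to one. Hence $\liminf_k\mathrm{pr}(\mathrm{FDP}=1)$ has a positive lower bound that does not depend on $\alpha$.

### 4.3 False discovery rate control

**Theorem 2.** For every graph and every separated smoothing, DAGGER satisfies $E(\mathrm{FDP})\le\alpha L_0/L$, where $L_0$ is the number of null leaves.

No monotonicity or log-concavity is assumed. The theorem covers Cauchy combination, higher criticism, and functions fitted to the ancestors, provided that they are calibrated as in Section 3.2.

Without separation the conclusion fails on three null nodes. Let roots $u,v$ share a leaf $c$, and take $\alpha\le1/2$. Both roots have $\tau(1)=\alpha/2$ and $\tau(2)=5\alpha/6$. Put $\tilde p_u=p_c$, and obtain $\tilde p_v$ from $p_c$ by exchanging the intervals $(0,\alpha/2)$ and $(1-\alpha/2,1)$. Both are uniform, but the false discovery rate is $5\alpha/6+\alpha/2=4\alpha/3$.

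## 5 Results

### 5.1 The attainable strengths

Suppose $Z\sim N(\mu,I)$ with $\mu\in[0,\infty)^{\mathcal V}$. Define the *strength* of a smoothing at $v$ as $\{\max(EY_v,0)\}^2$. If $Y_v\sim N(\sqrt{e_v},1)$, the strength is $e_v$ and determines the power at every level. Without separation, optimally weighted Stouffer smoothing gives
$$
e_v^*=\sum_{c\in\mathcal C_v}\mu_c^2 .
$$

A *spanning forest* $T$ keeps one parent of each nonroot node. Let $e^T_v$ be the sum of $\mu_c^2$ over $v$ and its descendants in $T$.

**Theorem 3.** For $e\in[0,\infty)^{\mathcal V}$, the following are equivalent.

(a) Some separated smoothing has strength at least $e_v$ at every node $v$.

(b) For every antichain $B$,
$$
\sum_{v\in B}e_v\le\sum_{c\in\mathcal C_B}\mu_c^2. \tag{2}
$$

(c) Some convex combination of the vectors $e^T$ is coordinatewise at least $e$.

(d) Some routed smoothing has $Y_v\sim N(\sqrt{e_v'},1)$ with $e'_v\ge e_v$ at every node $v$.

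The smoothing in (a) may be nonlinear, randomized and tailored to $\mu$, and may use all the data at every node. None of these freedoms improves on linear combinations of routed pieces. In particular, using ancestors does not enlarge the region.

Define the *ancestor width* $\omega$ as the size of the largest antichain contained in any one set $\mathcal A_c$.

**Corollary 1.**

(a) There is a routing, not depending on $\mu$, with $\pi_{cc}=1$ and $\pi_{vc}\ge1/\omega$ whenever $c\in\mathcal C_v$. With optimal weights it gives strength at least $e_v^*/\omega$ at every node.

(b) No fraction larger than $1/\omega$ can be guaranteed for all $\mu$ by separated smoothings.

(c) Part (b) remains true if we require only that the null $Y_v$ be standard normal and that incomparable null pairs be uncorrelated.

In the worst case, separation is thus equivalent to dividing the sample size by $\omega$. It is free for all $\mu$ exactly when the ancestors of every node form a chain.

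### 5.2 Strong signals and partial independence

Corollary 1(c) rests on weak signals. For strong signals, pairwise independence is much cheaper than mutual independence.

Consider a sequence of models indexed by $n$. The $p$-values are independent, have nonincreasing densities, and satisfy
$$
-n^{-1}\log p_c\to x_c\in[0,\infty)\quad\text{in probability}.
$$
No Gaussian assumption is made. A smoothing, possibly depending on $n$, *attains* $y\in[0,\infty)^{\mathcal V}$ if
$$
\mathrm{pr}(-n^{-1}\log\tilde p_v\ge y_v-\delta)\to1\qquad\text{for all } v \text{ and all }\delta>0 .
$$
These exponents are Bahadur slopes, up to a factor of two. Fisher smoothing attains $\sum_{c\in\mathcal C_v}x_c$, which is optimal at a single node (Littell and Folks, 1973).

Let $\mathcal B$ be a family of subsets of $\mathcal V$ that contains the singletons and is closed under taking subsets. A smoothing is *$\mathcal B$-independent* if, in every model, $(\tilde p_v)_{v\in B}$ are independent and uniform whenever $B\in\mathcal B$ consists of nulls.

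**Theorem 4.**

(a) If a $\mathcal B$-independent smoothing attains $y$, then
$$
\sum_{v\in B}y_v\le\sum_{c\in\mathcal C_B}x_c\qquad\text{for all }B\in\mathcal B. \tag{3}
$$
The same holds for a separated smoothing, with $\mathcal B$ the family of all antichains.

(b) Every $y\ge0$ satisfying (3) is a limit of vectors attained by $\mathcal B$-independent smoothings.

(c) Let $\mathcal B$ consist of the antichains of size at most $r$, and put $\rho=\min(r,\omega)$. A single deterministic $\mathcal B$-independent smoothing attains $y_v=\rho^{-1}\sum_{c\in\mathcal C_v}x_c$ for every $x$. No larger fraction is attainable for all $x$.

The smoothing in (c) applies a Reed–Solomon code to the digits of each $p$-value. When $r<\omega$, no routing can match it, because routed smoothings are separated and so obey (3) for all antichains.

### 5.3 Application to genetic interaction maps

Suppose the nodes are sets of at most three genes, and every nonempty subset of a node is a node. If there is at least one triple, then $\omega=3$.

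Route each pair equally along its two chains to a gene, and each triple equally along its six. The resulting strengths are
$$
e_{ijk}=\mu_{ijk}^2,\qquad e_{ij}=\mu_{ij}^2+\tfrac13\sum_k\mu_{ijk}^2,\qquad
e_i=\mu_i^2+\tfrac12\sum_j\mu_{ij}^2+\tfrac13\sum_{\{j,k\}}\mu_{ijk}^2 .
$$
Each of the three layers satisfies (2) with equality. For every $\mu$, then, no separated smoothing can strengthen one node without weakening another in the same layer.

## 6 Discussion

### 6.1 When to separate

If the goal is false discovery rate control with Fisher or Stouffer smoothing, the guarantees of Loper et al. apply and splitting is unnecessary. Separation is useful for exceedance control and for other smoothing functions. Outside forests, routing generally introduces auxiliary randomness.

The codes in Theorem 4 establish what is possible, and we do not propose them for practice. They need exactly uniform nulls, and $r$-wise independence does not meet the hypothesis of Theorems 1 and 2.

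### 6.2 Choosing the smoothing from the data

One can first split a pilot piece of weight $\lambda$ from every $Z_c$, then choose the routing and all the $f_v$ from the pilots. Lemma 1 applies to the standardized remainders conditionally on the pilots, so the result is separated. Gaussian strengths are multiplied by $1-\lambda$. Data from elsewhere in the graph can thus help to select a point of the region, although they cannot enlarge it.

### 6.3 Other patterns of independence

Suppose five nodes share one nonnull descendant, and only neighbours on a five-cycle must be independent. Sending each piece to two nonadjacent nodes gives each a share of $2/5$. Projecting the statistic and two auxiliary normals onto the umbrella vectors of Lovász (1979) gives $1/\sqrt5$. For strong signals, Theorem 4 gives $1/2$.

For antichain constraints these three approaches lead to the same polytope. The finite-sample region for a general family $\mathcal B$ remains open.

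## Appendix A. A general theory of attainable strength

### A.1 Proof of Theorem 3

**(a) implies (b).** Fix an antichain $B$ and let $M=\sum_{c\in\mathcal C_B}\mu_c^2$. Let $P_0$ be the model in which $\mathcal C_B$ is null and all other means are unchanged. The likelihood ratio $\Lambda$ of the true law with respect to $P_0$, including the auxiliary randomness, satisfies
$$
E\log\Lambda=M/2,\qquad E_0\Lambda^2=e^M .
$$

For $v\in B$ put $a_v=\max(EY_v,0)$. This is finite by the Cauchy–Schwarz inequality, and we discard the nodes with $a_v=0$. Under $P_0$, each $Y_v$ is stochastically at most standard normal given the others in $B$. Conditioning one node at a time gives
$$
E_0\exp\Big(\sum_v a_vY_v\Big)\le\exp\Big(\sum_v a_v^2/2\Big).
$$
By Jensen's inequality,
$$
\sum_v a_v^2-\frac M2=E\log\frac{\exp(\sum_v a_vY_v)}{\Lambda}\le\log E_0\exp\Big(\sum_v a_vY_v\Big)\le\frac12\sum_v a_v^2 .
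$$
Hence $\sum_v a_v^2\le M$.

**(b) implies (c).** The nonnegative vectors dominated by a convex combination of the $e^T$ form a compact convex set. Suppose $e$ lies outside it. Then some $y$ satisfies $y\cdot e>y\cdot e^T$ for all $T$. We may take $y\ge0$, because the set is closed under replacing coordinates by zero.

Define $h(v)=y_v+\max_uh(u)$, where the maximum is over the parents of $v$ and is zero at a root. Let $T$ keep a maximizing parent of each node. Then $h(c)$ is the sum of $y$ along the path in $T$ from $c$ to its root, so
$$
y\cdot e^T=\sum_c\mu_c^2h(c).
$$

For $t>0$ let $B_t=\{v:h(v)-y_v<t\le h(v)\}$. If $u$ is a strict ancestor of $v$, then $h(u)\le h(v)-y_v$. Therefore $B_t$ is an antichain, and $h\ge t$ on $\mathcal C_{B_t}$. Integrating (2) gives
$$
y\cdot e=\int_0^\infty\sum_{v\in B_t}e_v\,dt\le\int_0^\infty\sum_{c:\,h(c)\ge t}\mu_c^2\,dt=y\cdot e^T,
$$
a contradiction.

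**(c) implies (d).** Let $e'=\sum_T\lambda_Te^T\ge e$. Route each $c$ along its path in $T$ with weight $\lambda_T$, so that $\sum_c\pi_{vc}\mu_c^2=e'_v$. For fixed $v$, the $Z_{vc}$ are independent $N(\pi_{vc}^{1/2}\mu_c,1)$. Hence
$$
Y_v=(e_v')^{-1/2}\sum_c\pi_{vc}^{1/2}\mu_cZ_{vc}\sim N(\sqrt{e_v'},1). \tag{4}
$$
This is the routed smoothing with $f_v=-Y_v$. If $e_v'=0$, take $Y_v=Z_{vv}$.

**(d) implies (a).** This is Lemma 1. ∎

### A.2 Proof of Corollary 1

Dilworth's (1950) theorem states that a finite partially ordered set can be partitioned into as many chains as its largest antichain has elements. Partition $\mathcal A_c$ in this way, add $c$ to each chain, and use equal weights. Together with (4), this proves (a).

Choose $c$ and an antichain $B\subset\mathcal A_c$ of size $\omega$. Let $\mu_c=\theta>0$ and let all other means be zero. Arbitrarily small positive means at the ancestors of $c$ would serve equally well. Every $v\in B$ has $e_v^*=\theta^2$, while (2) bounds the total strength of $B$ by $\theta^2$. This proves (b).

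Under the assumption of (c), the $Y_v$ with $v\in B$ are centred and orthonormal under $P_0$. Since $EY_v=E_0\{Y_v(\Lambda-1)\}$, Bessel's inequality gives
$$
\sum_{v\in B}(EY_v)^2\le E_0(\Lambda-1)^2=e^{\theta^2}-1 .
$$
Letting $\theta\to0$ proves (c). ∎

### A.3 Proof of Theorem 4

For a vector $x$ and a set $B$, write $x(B)=\sum_{v\in B}x_v$.

**(a)** Let $P_0$ be the model obtained by making $\mathcal C_B$ null. A nonincreasing density on $(0,1)$ is at most $1/p$ at $p$. The likelihood ratio is therefore at most $\prod_{c\in\mathcal C_B}p_c^{-1}$.

Consider the event that $\tilde p_v\le e^{-n(y_v-\delta)}$ for all $v\in B$ and that this product is at most $e^{n\{x(\mathcal C_B)+\delta\}}$. Its probability tends to one. Under either assumption,
$$
P_0(\tilde p_v\le t_v\text{ for all }v\in B)\le\prod_{v\in B}t_v .
$$
The probability of the event is thus at most
$$
\exp\big[n\{x(\mathcal C_B)-y(B)+(|B|+1)\delta\}\big].
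$$
Since $\delta$ is arbitrary, (3) follows.

**(b)** Fix $\delta\in(0,1)$. For a large integer $M$, put $d_c=\lfloor Mx_c\rfloor$ and $k_v=\lfloor M(1-\delta)y_v\rfloor$. By (3), $k(B)\le d(\mathcal C_B)$ for all $B\in\mathcal B$ once $M$ is large enough.

Form a matrix with $k_v$ rows for each $v$ and $d_c$ columns for each $c$. An entry is a distinct indeterminate if $c\in\mathcal C_v$, and is zero otherwise. Since $\mathcal B$ is closed under subsets, Hall's marriage theorem matches the rows belonging to any $B\in\mathcal B$ to distinct permitted columns. The corresponding minor is a nonzero polynomial over every field.

Choose a prime $Q$ larger than the degree of the product of these minors. The product is nonzero at some point over $\mathbb F_Q$. Substituting that point gives a matrix $H$ in which the rows belonging to each $B\in\mathcal B$ are linearly independent.

Expand each $p_c$ in base $Q$ and cut its digits into successive blocks of length $d_c$. Apply $H$ to the vector formed by the $t$th blocks of all nodes. Use the $k_v$ outputs at node $v$ as the $t$th block of digits of $\tilde p_v$. If $k_v=0$, let $\tilde p_v$ be an auxiliary uniform variable.

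If $B\in\mathcal B$ is null, the digits of $p_{\mathcal C_B}$ are independent and uniform. A surjective linear map preserves the uniform law, so the smoothing is $\mathcal B$-independent.

Suppose $p_c<Q^{-td_c}$ for all $c\in\mathcal C_v$. Then the first $t$ blocks vanish, and $\tilde p_v\le Q^{-tk_v}$. Since $x_c/d_c\ge1/M$ whenever $d_c>0$, the smoothing attains $k_v/M$. Let $M\to\infty$ and then $\delta\to0$.

**(c)** Choose a prime $Q\ge\omega$. Cut the base-$Q$ digits of $p_c$ into blocks of length $\rho$, and read each block as the coefficients of a polynomial over $\mathbb F_Q$ of degree less than $\rho$. For $i=0,\dots,\omega-1$, let the successive digits of $U_{ci}$ be the values of these polynomials at $i$.

If $c$ is null, polynomial interpolation shows that any $\rho$ of the $U_{ci}$ are independent and uniform. For every $c$, if $t$ is the largest integer with $p_c<Q^{-\rho t}$, then
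$$
U_{ci}\le Q^{-t}\le Q\,p_c^{1/\rho}.
$$

Partition $\mathcal A_c$ into at most $\omega$ chains, and give $U_{ci}$ to the nodes of chain $i$. Let $\tilde p_v$ be Fisher's combination of the $|\mathcal C_v|$ values given to $v$. An antichain of size at most $r$ meets $\mathcal A_c$ in at most $\rho$ nodes, all on different chains. The smoothing is therefore $\mathcal B$-independent.

Fisher's combination of a fixed number of values with product $e^{-s}$ equals $e^{-s}$ times a polynomial in $s$. The smoothing therefore attains $x(\mathcal C_v)/\rho$.

For optimality, choose $c$ with an antichain of size $\rho$ in $\mathcal A_c$. Let $x$ vanish away from $c$, and apply (a). ∎

## Appendix B. Other technical details

### B.1 Proof of Lemma 1

Fix a null node $v$. Condition on the data and auxiliary variables outside $\mathcal C_v$, and on all pieces $X_{cj}$ with $c\in\mathcal C_v$ and $v\notin\Gamma_{cj}$.

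All nodes of $\mathcal C_v$ are null, so the remaining pieces are independent of what we have conditioned on. The $Z_{vc}$ are therefore conditionally independent standard normals, and $\tilde p_v$ is conditionally super-uniform.

Let $u$ be incomparable with $v$. No chain contains both nodes, and no ancestor of $u$ lies in $\mathcal C_v$. Hence the conditioning determines $\tilde p_u$. ∎

### B.2 Proof of Lemma 2

Replacing the smoothed $p$-values of some rejected nodes by zero does not change the output of the rule. To see this, argue by induction on depth. The replaced nodes already met their thresholds at the selected value of $i$ and at every larger value, so the largest feasible $i$ is unchanged.

Run the rule again with $\tilde p_u$ replaced by zero for all $u\in\bigcup_{v\in B}\mathcal A_v$. Let $\tau_v^0$ be the value of $\tau_v\{\max(R_v,1)\}$ in this run. If every node of $B$ is rejected in the original run, so are all their ancestors, and the two runs agree. Therefore
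$$
\prod_{v\in B}W_v\le\prod_{v\in B}\frac{1\{\tilde p_v\le\tau_v^0\}}{\tau_v^0}.
$$

Let $v$ be a deepest node of $B$. Every threshold on the right depends only on unreplaced nodes of depth at most that of $v$. These nodes are incomparable with $v$, as are the other members of $B$. Conditionally on the smoothed $p$-values of all nodes incomparable with $v$, the factor for $v$ has expectation at most one. Remove it and repeat with a deepest remaining node. ∎

### B.3 Proof of Theorem 2

For a null node $a$, let $\beta_a$ be the fraction of its parents that are nonnull, with $\beta_a=1$ at a root. A walk started at a null node $c$ has exactly one last null node, so
$$
\sum_{a\in\bar{\mathcal S}}K(c,a)\beta_a=1. \tag{5}
$$
Summing over null leaves gives $\sum_{a\in\bar{\mathcal S}}\beta_a\ell_a=L_0$.

Put $V_a=\sum_{c\in\hat{\mathcal S}}K(c,a)$ and $D_a=\beta_aV_a/\max(1,|\hat{\mathcal S}|)$. Summing (5) over rejected nulls gives
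$$
\mathrm{FDP}=\sum_{a\in\bar{\mathcal S}}D_a .
$$

If $a$ is not rejected, then $D_a=0$. If it is, then $1\le V_a\le m_a$, and at least $V_a-1$ of its strict descendants are rejected. Thus $|\hat{\mathcal S}|\ge R_a+V_a-1$, and
$$
D_a\le\beta_a\frac{m_a}{m_a+R_a-1}. \tag{6}
$$
For DAGGER the right side equals $\alpha\beta_a(\ell_a/L)W_a$. Take expectations and apply Lemma 2 to singletons. ∎

### B.4 Proof of Theorem 1

Since $1\le m_v\le|\mathcal C_v|$, the second expression in the braces of (1) is at least $q/\varepsilon\ge1$. The thresholds are therefore nondecreasing, and Lemma 2 applies.

Let $G$ be the event that every rejected null $a$ has $R_a\ge|\mathcal C_a|/\varepsilon$. Suppose $G$ fails at $a$. Take a null node $b\in\mathcal A_a$ with no null parent. It is rejected, and
$$
R_b\le R_a<|\mathcal C_a|/\varepsilon\le|\mathcal C_b|/\varepsilon ,
$$
so $\tilde p_b\le\alpha\ell_b/(2L)$. All null nodes with no null parent have $\beta_b=1$, so their $\ell_b$ sum to at most $L$. A union bound gives $\mathrm{pr}(G^c)\le\alpha/2$.

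On $G$, every rejected null $a$ satisfies
$$
D_a\le q\beta_a(\ell_a/L)W_a,\qquad \sum_{b\in\mathcal C_a}D_b\le\frac{|\mathcal C_a|}{|\hat{\mathcal S}|}\le\varepsilon. \tag{7}
$$
The first bound follows from (6). For the second, only nodes $c\in\mathcal C_a$ contribute to $\sum_{b\in\mathcal C_a}\beta_bV_b$, and each contributes at most one by (5).

Expand $\mathrm{FDP}^j$ as a sum over $j$-tuples of rejected nulls. In each tuple, mark the first occurrence of every node that has no strict ancestor in the tuple. The marked nodes form an antichain, and each unmarked entry lies in $\mathcal C_a$ for some marked $a$.

If there are $i$ marks, summing over one unmarked entry contributes at most $i\varepsilon$, by (7). On $G$, therefore,
$$
\mathrm{FDP}^j\le\sum_{i=1}^j\binom ji(i\varepsilon)^{j-i}\sum_{(a_1,\dots,a_i)}\ \prod_{k=1}^i q\beta_{a_k}\frac{\ell_{a_k}}{L}W_{a_k},
$$
where the inner sum is over ordered antichains of $i$ distinct null nodes.

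By Lemma 2, the inner sum has expectation at most $q^i$. Hence
$$
E(\mathrm{FDP}^j1_G)\le(q+j\varepsilon)^j=\{(1-\eta)\gamma\}^j .
$$
Markov's inequality now gives $\mathrm{pr}(\mathrm{FDP}>\gamma)\le\alpha/2+(1-\eta)^j\le\alpha$. ∎
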